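\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\BKS}{\textsc{BestKSubset}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{Which Submodular Functions Admit FPT Approximation Schemes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skowron gave FPT approximation schemes for choosing $K$ elements that maximize a non-decreasing submodular function, provided that the function is $p$-separable. We prove a converse. Let the objective be an arbitrary sum of functions from a class that is closed under restriction. Assuming the non-uniform Exponential Time Hypothesis, the maximization variant has an FPT approximation scheme if and only if the class satisfies a slight relaxation of $p$-superseparability. If the class is also closed under contraction, the minimization variant has such a scheme if and only if the class satisfies a similar relaxation of $p$-subseparability. We then determine the best FPT approximation ratio, in both variants, for every such class that has small representative sets. This covers all classes of gross substitutes. The ratio is the correlation gap of the class on distributions with vanishing marginals. One algorithm approaches it for every class, also under a matroid constraint.
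\end{abstract}

\section{Introduction}

We ask for which non-decreasing submodular functions $v\colon 2^X\to\R$ a nearly optimal set of $K$ elements can be found in fixed parameter tractable (FPT) time for the parameter $K$, and how well one can do for the other functions. The quality of a set $S$ can be measured in two ways: by its value $v(S)$, in the \emph{maximization variant}, or by its loss $v(X)-v(S)$, in the \emph{minimization variant}.

For unrestricted functions the answer is known. The greedy algorithm has ratio $1-1/e$ in the maximization variant~\cite{NWF}, and neither polynomial-time nor FPT algorithms can beat it~\cite{NW,Feige,CGKLL,Man}. In FPT time this ratio extends to non-monotone functions and to several matroid constraints~\cite{NVZ,Ina}. Any better guarantee must use the structure of the function.

Skowron~\cite{Sko}, building on work with Faliszewski~\cite{SF}, found two linear inequalities that provide such structure. The $p$-superseparable functions admit an FPT approximation scheme in the maximization variant, and the $p$-subseparable functions admit one in the minimization variant. Both inequalities are preserved by sums. They therefore apply to problems such as committee selection and coverage, in which the objective adds up the valuations of many agents. Further sufficient conditions are known for coverage functions~\cite{BKL,Jain,Sel,BCM}, whose minimization variant has also been studied recently~\cite{KSS}. Tight ratios between $1-1/e$ and $1$ are known for \emph{concave coverage}, where each agent values $S$ at $\psi(|S\cap A|)$ for her own set $A$ and a common concave function $\psi$~\cite{DMMS,BFF}. In voting theory these objectives are called Thiele rules.

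These results treat one family at a time. We classify all families that are defined by restricting the valuations of individual agents. Fix a class $\V$ of valuations that is closed under restriction, and allow any weighted sum of its members as the objective. In particular, $\V$ may itself be any class closed under sums and restrictions.

Our first main result (Theorem~\ref{thm:dichotomy}) is that Skowron's inequalities, with an arbitrarily small slack added, are necessary as well as sufficient. For every class $\V$ the following are equivalent: the maximization variant has an FPT approximation scheme; $\V$ is \emph{almost superseparable}; and no nonlinear Thiele rule is a limit of members of $\V$. Whenever any scheme exists, Skowron's algorithm, which searches exhaustively among the best singletons, is one. For classes that are also closed under contraction there is a parallel statement about the minimization variant, \emph{almost subseparability}, and bounded Thiele rules.

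Our second main result (Theorem~\ref{thm:threshold}) gives the best ratio when no scheme exists. The correlation gap~\cite{ADSY,CCPV} compares a random set with the independent random set that has the same marginals. Let $\rho(\V)$ be this gap for small random sets whose marginals tend to zero, and let $\tau(\V)$ be the analogous quantity for losses. One FPT algorithm approaches $\rho(\V)$ and $\tau(\V)$ for every class. We prove that no FPT algorithm does better, provided that $\V$ has \emph{small representative sets}. This condition holds for gross substitutes, for concave functions of additive weights, and for valuations that use boundedly many grades. The algorithm also handles a matroid constraint, a direction proposed in~\cite{Sko}.

The second result is in the spirit of the theorems of Raghavendra~\cite{Rag} and Vondr\'ak~\cite{Von}, which turn any gap instance of a relaxation into a hardness result. Our reduction extends Feige's partition systems~\cite{Feige}, as generalized in~\cite{DMMS,BFF}, to valuations with several grades and arbitrary growth. The main new step is to find such a graded valuation inside a class about which almost nothing is assumed, without losing any of the gap.

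Our lower bounds assume the Exponential Time Hypothesis for circuits, because an arbitrary class need not have a computable description. The classification does not cover conditions that relate different agents to each other, such as bounded VC dimension~\cite{BKL}.

\section{Notation and Definitions}\label{sec:defs}

We write $[m]=\{1,\dots,m\}$, $\N=\{0,1,\dots\}$ and $a^+=\max(a,0)$. For a vector $\lambda\ge0$, the vector $\Poi(\lambda)$ has independent Poisson coordinates with means $\lambda_i$. A \emph{valuation} on a finite set $X$ is a non-decreasing submodular function $v\colon2^X\to\R$ with $v(\emptyset)=0$. We abbreviate $v(\{x\})$ to $v(x)$ and $S\cup\{x\}$ to $S+x$. The marginal value, the overlap and the loss are
\[
v(x\mid S)=v(S+x)-v(S),\qquad I(x,S)=v(x)-v(x\mid S),\qquad \bar v(S)=v(X)-v(S).
\]
Note that $0\le I(x,S)\le\min\{v(x),v(S)\}$ and $0\le v(x\mid S)\le\bar v(S)$.

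A \emph{class} is a nonempty set $\V$ of valuations that is closed under renaming elements, adding elements of value zero, multiplying by a non-negative constant, and restricting to a subset. It is \emph{closed under contraction} if with $v$ it contains $S\mapsto v(T\cup S)-v(T)$ for every $T$. The class $\overline\V$ consists of all pointwise limits of members of $\V$ on a fixed set.

\begin{problem}[$\BKS(\V)$]
Given valuations $v_1,\dots,v_n\in\V$ on a set $X$ and an integer $K$, find a set $S$ with $|S|\le K$ that maximizes $v(S)=\sum_jv_j(S)$. We denote the maximum by $\OPT$.
\end{problem}

A set $S$ is $\alpha$-approximate in the maximization variant if $v(S)\ge\alpha\OPT$, and in the minimization variant if $\bar v(S)\le\alpha(v(X)-\OPT)$. An FPT algorithm runs in time $g(K)$ times a polynomial in the input size. It may be randomized, with success probability $2/3$. Since $\V$ is arbitrary, we let the algorithm use a constant that depends on $\V$, $K$ and $\alpha$, and we do not require $g$ to be computable. An \emph{FPT approximation scheme} consists of FPT algorithms with ratios arbitrarily close to $1$.

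The valuations are given by oracles. A \emph{value query} returns $v_j(S)$. A \emph{demand query} specifies a set $T$ with $|T|\le K$ and non-negative prices of the elements. It returns a set $S\subseteq X\setminus T$ with $|T\cup S|\le K$ that maximizes $v_j(T\cup S)$ minus the price of $S$. Our approximation schemes use only value queries to the sum $v$, whereas our lower bounds allow both kinds of queries to every $v_j$.

As values are real numbers, we use weak oracles~\cite{GLS}: a query names a precision $2^{-b'}$, costs $b'$ steps, and is answered up to that additive error. The input contains an integer $b$, in unary, with $v(X)\le2^b$, and the output is allowed an extra additive error of $2^{-b}$. For rational values of polynomial length this convention changes nothing. We describe our algorithms with exact answers; their analyses tolerate small additive errors.

\begin{definition}[Almost separable classes]\label{def:sep}
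A class $\V$ is:
\begin{enumerate}
\item \emph{almost superseparable}, if for all $K$ and $\eta>0$ there is a $p$ such that all $v\in\V$ and all sets $S$ with $|S|\le K$ satisfy
\begin{equation}\label{eq:super}
\sum_{x\in X}\Big(I(x,S)-\eta\big(v(S)+v(x)\big)\Big)^+\le p\cdot v(S);
\end{equation}
\item \emph{almost subseparable}, if for all $\eta>0$ there is a $p$ such that all $v\in\V$ and all sets $S$ satisfy
\begin{equation}\label{eq:sub}
\sum_{x\in X}\Big(v(x\mid S)-\eta\,\bar v(S)\Big)^+\le p\cdot\bar v(S).
\end{equation}
\end{enumerate}
\end{definition}

For $\eta=0$ these are the inequalities that define $p$-superseparability and $p$-subseparability in~\cite{Sko}. Both are preserved by sums, since $(a+a')^+\le a^++a'^+$. The slack $\eta$ makes a real difference.

\begin{example}
Let $v(S)=\max_{i\in S}2^i$ on $X=[m]$. Here $I(x,S)=\min\{v(x),v(S)\}$. The set $S=\{1\}$ shows that $v$ is not $p$-superseparable for any $p<m$. However, a term of~\eqref{eq:super} is positive only if $\eta<v(x)/v(S)<1/\eta$. So \eqref{eq:super} holds with $p=O(\log(1/\eta))$, independently of $m$.
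\end{example}

The obstructions to approximation are valuations that sort arbitrarily many elements into a few grades.

\begin{definition}[Patterns]
Let $T$ be a finite set. A function $\varphi\colon2^T\times\N^d\to\R$ is a \emph{pattern} of $\V$ if, for all finite sets $A_1,\dots,A_d$ that are disjoint from each other and from $T$, the function
\begin{equation}\label{eq:pattern}
S\mapsto\varphi\big(S\cap T,\ (|S\cap A_1|,\dots,|S\cap A_d|)\big)
\end{equation}
belongs to $\overline\V$. We write $\varphi(y)$ for $\varphi(T,y)$. A \emph{Thiele pattern} is a pattern with $T=\emptyset$ and $d=1$.
\end{definition}

Let $e_i$ denote the $i$-th unit vector. The increments $\partial_i\varphi(y)=\varphi(y+e_i)-\varphi(y)$ of a pattern are non-negative and non-increasing in $y$.

For $\xi\in[0,1]^X$, let $R(\xi)$ contain each element $x$ independently with probability $\xi_x$.

\begin{definition}[Diffuse correlation gaps]\label{def:gap}
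A \emph{$(K,\delta)$-lottery} consists of a valuation $v\in\V$, a set $T\subseteq X$, and a random set $S\subseteq X\setminus T$ such that always $|T\cup S|\le K$, and $\xi_x=\Pr[x\in S]\le\delta$ for all $x$. Its correlated and independent values are
\[
c=\E\,v(T\cup S),\qquad s=\E\,v(T\cup R(\xi)).
\]
Let $\rho(\V)$ be the supremum of all $\alpha\le1$ with the following property: for every $K$ there is a $\delta>0$ such that all $(K,\delta)$-lotteries satisfy $s\ge\alpha c$. Let $\tau(\V)\in[1,\infty]$ be the infimum of all $\alpha\ge1$ that have this property for the inequality $v(X)-s\le\alpha(v(X)-c)$.
\end{definition}

The last definition is an approximate version of the representative sets used for matroids; see, e.g.,~\cite{HW}. It concerns a single agent, and it need not hold for sums. We give examples in Section~\ref{sec:gs}.

\begin{definition}[Representative sets]\label{def:rep}
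A class $\V$ has \emph{small representative sets} if for all $K$ and $\eta>0$ there is an $r$ such that the following holds. For every $v\in\V$ with singleton values at most $1$ and every $A\subseteq X$, there is a set $B\subseteq A$ with $|B|\le r$ such that, whenever $|S|<K$ and $x\in A\setminus S$, some $x'\in B$ satisfies $v(S+x')\ge v(S+x)-\eta$.
\end{definition}

\section{Algorithms for Sums of Submodular Functions}\label{sec:alg}

We first check that approximation schemes survive the slack in Definition~\ref{def:sep}. The first algorithm below and its exchange argument are Skowron's~\cite{Sko}. The second replaces his random sampling by branching.

\begin{theorem}\label{thm:schemes}
If $\V$ is almost superseparable, then the maximization variant of $\BKS(\V)$ has an FPT approximation scheme. If $\V$ is almost subseparable, then the minimization variant has one. Both schemes are deterministic and make $g(K,\alpha)\cdot|X|$ value queries to $v$.
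\end{theorem}

\begin{proof}
For maximization, let $\eta=(1-\alpha)/(3K)$ and take $p$ from~\eqref{eq:super}. Let $A$ consist of the $K+\lceil p/\eta\rceil$ elements of largest singleton value (or of all elements, if there are fewer). We return the best subset of $A$ of size at most $K$.

Consider a set $S'$ with $|S'|\le K$ and an element $x\in S'\setminus A$, and let $S=S'-x$. Since $|A\setminus S|>p/\eta$, some $x'\in A\setminus S$ contributes at most $\eta v(S)$ to the sum in~\eqref{eq:super}. Thus $I(x',S)\le2\eta v(S)+\eta v(x')\le3\eta\OPT$. As $v(x')\ge v(x)$, we get
\[
v(S+x')=v(S)+v(x')-I(x',S)\ge v(S')-3\eta\OPT.
\]
At most $K$ such exchanges turn an optimal set into a subset of $A$ of value at least $\alpha\OPT$.

For minimization, let $\eta=(1-1/\alpha)/(2K)$ and take $p$ from~\eqref{eq:sub}. Starting from $S=\emptyset$, we branch on adding each of the $\lceil p/\eta\rceil$ elements of largest marginal value, up to depth $K$, and return the best set seen. Let $O$ be optimal, and suppose that $S\subseteq O$ is not $\alpha$-approximate. Then
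\[
\sum_{x\in O\setminus S}v(x\mid S)\ge\bar v(S)-\bar v(O)>2K\eta\,\bar v(S),
\]
so some $x\in O\setminus S$ has $v(x\mid S)>2\eta\bar v(S)$. By~\eqref{eq:sub}, at most $p/\eta$ elements have this property, so we branch on $x$. Hence some branch stays inside $O$ until it is $\alpha$-approximate.
\end{proof}

We turn to an algorithm for arbitrary classes. We allow the feasible sets to be the independent sets of any matroid $\mathcal M$ of rank $K$. For an independent set $T$ and a set $H$, let $\mathrm{LP}(T,H)$ be the following configuration linear program. Choose a convex combination $\xi$ of indicator vectors of sets $S\subseteq X\setminus(T\cup H)$ with $T\cup S$ independent. For each agent $j$, choose a random set $S_j\subseteq X\setminus T$ with $|T\cup S_j|\le K$ and $\Pr[x\in S_j]\le\xi_x$ for all $x$. Maximize $\sum_j\E\,v_j(T\cup S_j)$.

This program has polynomially many constraints. The separation problem for its dual consists of demand queries and a maximum-weight independent set problem, so the ellipsoid method solves it in polynomial time~\cite{GLS}. Pipage rounding~\cite{CCPV} turns $\xi$, in polynomial time, into a random set $S$ such that $T\cup S$ is independent and $\E\,v(T\cup S)\ge\E\,v(T\cup R(\xi))$. Algorithm~\ref{alg:lp} uses branching to ensure that the point being rounded has only small coordinates.

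\begin{algorithm}[t]
\small
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{:}{}
\Proc{\textnormal{\texttt{Search}}$(T)$}{
$H\leftarrow\emptyset$; \ $m\leftarrow\lceil2/\delta\rceil$\;
\For{$t\leftarrow1$ \KwTo $m$}{
$\xi^t\leftarrow$ an optimal solution of $\mathrm{LP}(T,H)$\;
$H\leftarrow H\cup\{x:\xi^t_x>\delta/2\}$\;
}
round $\xi=\frac1m\sum_t\xi^t$ to a set $S$, and record $T\cup S$\;
\lForEach{$x\in H$}{\texttt{Search}$(T+x)$}
}
run \texttt{Search}$(\emptyset)$ and return the best recorded set\;
\caption{An algorithm for $\BKS(\V)$ with a parameter $\delta\in(0,1/2]$.}
\label{alg:lp}
\end{algorithm}

\begin{theorem}\label{thm:lp}
Let $\V$ be any class, and let $\alpha<\rho(\V)$ (respectively, $\alpha>\tau(\V)$). For a suitable $\delta=\delta(\V,K,\alpha)$, a constant number of runs of Algorithm~\ref{alg:lp} gives an $\alpha$-approximation in the maximization (respectively, minimization) variant, under any matroid constraint of rank $K$. The running time is $(K/\delta)^{O(K)}$ times a polynomial.
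\end{theorem}

\begin{proof}
Pick $\alpha'$ strictly between $\alpha$ and the threshold, and take the $\delta$ that Definition~\ref{def:gap} provides for $\alpha'$ and $K$. Each iteration adds at most $2K/\delta$ elements to $H$, and the recursion has depth at most $K$. This gives the running time.

Let $O$ be optimal. Starting at the root, follow a branch $x\in H\cap O$ for as long as one exists. We reach a call in which $T\subseteq O$ and the final set $H$ is disjoint from $O$. In this call $O\setminus T$ is feasible for all $m$ programs, so each of them has value at least $\OPT$. Averaging their solutions gives random sets $S_j$ with marginals at most $\xi$. An element exceeds $\delta/2$ in at most one iteration, so $\xi_x\le\delta/2+1/m\le\delta$. Thus each $(v_j,T,S_j)$ is a $(K,\delta)$-lottery. Its values $c_j$ and $s_j$ satisfy
\[
\sum_jc_j\ge\OPT,\qquad \E\,v(T\cup S)\ge\E\,v(T\cup R(\xi))\ge\sum_js_j .
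\]
It follows that $\E\,v(T\cup S)\ge\alpha'\OPT$ or, respectively, $\E\,\bar v(T\cup S)\le\alpha'\bar v(O)$. Markov's inequality, applied to $\OPT-v(T\cup S)$ or to $\bar v(T\cup S)$, shows that $T\cup S$ is $\alpha$-approximate with probability bounded below by a positive constant.
\end{proof}

\section{Optimality of the Algorithms}\label{sec:lower}

From now on we assume the \emph{non-uniform Exponential Time Hypothesis}: for some $a>0$, \textsc{3SAT} with $N$ variables has no circuits of size $O(2^{aN})$.

\subsection{Hardness from a Pattern}

A \emph{projection game} is a bipartite graph on $U\cup W$ in which all vertices of $U$ have the same degree. Each $u\in U$ has a label set $\Sigma_u$, the vertices of $W$ share a label set $\Sigma$, and each edge has a map $\pi_{uw}\colon\Sigma_u\to\Sigma$. A labeling satisfies an edge if this map takes the label of $u$ to the label of $w$. The value of the game is the largest fraction of edges that a labeling satisfies.

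\begin{proposition}\label{prop:games}
For all $\zeta>0$ and $C$ there is a constant $\kappa$ such that, among projection games with at most $\kappa$ vertices and label sets of size at most $M$, circuits of size $O(M^C)$ cannot distinguish value $1$ from value at most $\zeta$.
\end{proposition}

\begin{proof}
By sparsification~\cite{IPZ} it suffices to consider formulas in which each variable occurs at most four times. For every $k$, Guruswami et al.~\cite[Theorem~1.3]{GLRSW} reduce such a formula, in time $f(k)2^{O(N/k)}$, to a binary constraint satisfaction problem with at most $f(k)$ variables and constraints over an alphabet of size $2^{O(N/k)}$. This instance is satisfiable if the formula is, and otherwise has value at most $1-1/9600$.

Let $U$ be the set of constraints, labeled by their satisfying pairs, and let $W$ be the set of variables. This is a projection game of value $1$ or at most $1-1/19200$. By Rao's theorem~\cite{Rao}, the $r$-fold parallel repetition of a projection game of value at most $1-\gamma$ has value at most $\exp(-\Omega(\gamma^2r))$, whatever the label sets. So for some $r=r(\zeta)$ we obtain soundness $\zeta$, with $M=2^{O(rN/k)}$ and with a number of vertices bounded in terms of $k$ and $r$. If $k$ is large compared with $rC/a$, circuits of size $O(M^C)$ would contradict the hypothesis.
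\end{proof}

\begin{theorem}\label{thm:reduction}
Let $\varphi$ be a pattern of $\V$, and let $Y$ be uniformly distributed on a finite subset of $\N^d$. Put $c=\E\,\varphi(Y)$ and $s=\E\,\varphi(\Poi(\E Y))$. Then $\BKS(\V)$ has no FPT $\alpha$-approximation algorithm:
\begin{enumerate}
\item in the maximization variant, if $\alpha c>s$;
\item in the minimization variant, if $\varphi\le1$, $\alpha\ge1$ and $\alpha(1-c)<1-s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\epsilon>0$, and let $\lambda=\E Y$ and $\Lambda=\sum_i\lambda_i$. We will map games of value $1$ to instances with $\OPT\ge c-\epsilon$, and games of value at most $\zeta$ to instances with $\OPT\le s+\epsilon$. We use constants $\gamma,g_0,h,N_0,Q,\zeta$. They are chosen in this order and depend only on $\varphi$, $Y$ and $\epsilon$.

\medskip\noindent\emph{Construction.}
Replace each vertex of $U$ by $\lceil1/\zeta\rceil$ copies. This preserves the value of the game, and it ensures that $|U|$ and all positive degrees in $W$ are at least $1/\zeta$. Let
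\[
X=T\cup\{(u,a):u\in U,\ a\in\Sigma_u\},\qquad K=|U|+|T|.
\]
We create one agent for each outcome of the following experiment.
\begin{enumerate}
\item Let $w\in W$ be the endpoint of a random edge, and let $u_1,\dots,u_h$ be independent random neighbors of $w$. Note that each $u_\ell$ is uniform on $U$.
\item Draw $\theta\colon\Sigma\to[Q]$ from a universal hash family of size $O(|\Sigma|^2)$, so that two distinct labels collide with probability at most $1/Q$.
\item Independently for each $q\in[Q]$, draw $Y$, and then draw a uniformly random word $\omega_q\in\{0,\dots,d\}^h$ in which each letter $i\ge1$ occurs exactly $Y_i$ times.
\end{enumerate}
For $\ell\in[h]$ and $a\in\Sigma_{u_\ell}$, the \emph{key} of the pair $(\ell,a)$ is $q=\theta(\pi_{u_\ell w}(a))$, and its \emph{grade} is the $\ell$-th letter of $\omega_q$. If the vertices $u_\ell$ are not distinct, the agent's valuation is zero. Otherwise it is the function~\eqref{eq:pattern}, multiplied by the probability of the outcome, where $A_i$ consists of the elements $(u_\ell,a)$ such that $(\ell,a)$ has grade $i$.

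\medskip\noindent\emph{Completeness.}
Suppose that a labeling $(a_u)$ satisfies all edges, and let $S=T\cup\{(u,a_u):u\in U\}$. All pairs $(\ell,a_{u_\ell})$ have the same key, so their grades spell a single word, whose letter counts are distributed as $Y$. Hence $v(S)\ge(1-h^2\zeta)c\ge c-\epsilon$ for small $\zeta$.

\medskip\noindent\emph{Soundness.}
Suppose that the game has value at most $\zeta$, and let $|S|\le K$. Put $S_u=\{a:(u,a)\in S\}$. Call $(\ell,a)$ \emph{selected} if $a\in S_{u_\ell}$. Let $N$ be the number of selected pairs, and let $y_i$ be the number of those of grade $i$. Then
\[
v(S)\le\E\,\varphi(y),\qquad \E N/h\le1+\zeta|T|\le2 .
\]
Given steps 1 and 2, every pair has grade $i$ with probability $\lambda_i/h$, so $y$ has conditional mean $\lambda N/h$. We compare $y$ with a vector $P$ whose conditional distribution is $\Poi(\lambda N/h)$.

The function $\Phi(t)=\E\,\varphi(\Poi(t\lambda))$ has derivative $\sum_i\lambda_i\E\,\partial_i\varphi(\Poi(t\lambda))$, so it is non-decreasing and concave. For small $\zeta$ we get $\E\,\varphi(P)\le\Phi(1+\zeta|T|)\le s+\epsilon/2$. It remains to prove that
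\begin{equation}\label{eq:compare}
\E\,\varphi(y)\le\E\,\varphi(P)+\epsilon/2 .
\end{equation}

We first remove the linear part of $\varphi$. Let $\sigma_i=\lim_t\varphi(te_i)/t$. For every $z\in\N^d$ we have $t\,\partial_i\varphi(z)\ge\varphi(z+te_i)-\varphi(z)\ge\varphi(te_i)-\varphi(z)$, and so $\partial_i\varphi(z)\ge\sigma_i$. Thus
\[
\varphi_0(z)=\varphi(z)-\varphi(0)-\sum_i\sigma_iz_i
\]
is non-negative, has non-negative and non-increasing increments, and satisfies $\varphi_0(te_i)=o(t)$. Since $\E y=\E P$, it suffices to prove~\eqref{eq:compare} for $\varphi_0$. Let $\mu=\max_i\varphi_0(e_i)$. Choose $\gamma>0$ with $4\gamma\Lambda\le\epsilon/4$, and $g_0$ such that $\varphi_0(ge_i)\le\gamma g$ for all $i$ and all $g>g_0$. By subadditivity,
\begin{equation}\label{eq:sublinear}
\varphi_0(z)\le d\mu g_0+\gamma\sum_iz_i .
\end{equation}
Choose $h\ge g_0\mu\Lambda/\gamma$, large enough for the words in step 3 to exist.

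Call the outcome of steps 1 and 2 \emph{good} if $N\le N_0$ and selected pairs with different positions $\ell$ have different keys. We claim that
\begin{equation}\label{eq:bad}
\Pr[\text{not good}]\le\frac{2h}{N_0}+\frac{N_0^2}{Q}+h^2N_0^2\zeta .
\end{equation}
The first term bounds $\Pr[N>N_0]$, and the second accounts for hash collisions. For the third, fix $\ell\ne\ell'$. Let $\beta$ be the probability that $S_{u_\ell}$ and $S_{u_{\ell'}}$ both have size at most $N_0$ and that their projections to $w$ intersect. Label each $u$ by a random member of $S_u$. Independently, label each $w$ by projecting a random member of $S_{u'}$, for a random neighbor $u'$. (Where a set is empty, use any label.) In expectation this satisfies at least a $\beta/N_0^2$ fraction of the edges. So $\beta\le N_0^2\zeta$, which proves~\eqref{eq:bad}.

Fix a good outcome, and group the selected pairs by their keys. The pairs in a group share a position, and therefore a grade. Different groups use independent words. So $y$ is a sum of independent vectors: a group of size $g$ contributes $ge_i$ with probability $\lambda_i/h$, for each $i$, and $0$ otherwise. We replace these vectors, one at a time, by independent vectors $\Poi(g\lambda/h)$. At the end we obtain $P$.

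Consider one replacement, and condition on the sum $z$ of the other vectors. If $g>g_0$, the group adds at most $\gamma\Lambda g/h$ to $\varphi_0(z)$ in expectation, while the Poisson vector adds at least $0$. If $g\le g_0$, the group adds at most
\[
\Delta=\frac gh\sum_i\lambda_i\,\partial_i\varphi_0(z)\le\frac{\mu\Lambda g}{h}.
\]
Counting only the outcomes in which it is a unit vector, the Poisson vector adds at least
\[
e^{-g\Lambda/h}\Delta\ge\Delta-\frac{g_0\Lambda}{h}\cdot\frac{\mu\Lambda g}{h}\ge\Delta-\frac{\gamma\Lambda g}{h}.
\]
In both cases the replacement loses at most $\gamma\Lambda g/h$, so all replacements together lose at most $\gamma\Lambda N/h$. Using~\eqref{eq:sublinear} for the outcomes that are not good, we obtain
\[
\E\,\varphi_0(y)\le\E\,\varphi_0(P)+4\gamma\Lambda+d\mu g_0\Pr[\text{not good}].
\]
By~\eqref{eq:bad}, we can choose $N_0$, $Q$ and $\zeta$ so that the last term is at most $\epsilon/4$. This proves~\eqref{eq:compare}.

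\medskip\noindent\emph{Conclusion.}
Suppose that an FPT $\alpha$-approximation algorithm exists, and run it on the instance built from a game of value $1$. In the maximization variant it finds a set of value at least $\alpha(c-\epsilon)$. In the minimization variant $v(X)\le1$, so it finds a set of value at least
\[
\alpha\OPT-(\alpha-1)v(X)\ge1-\alpha(1-c+\epsilon).
\]
For small $\epsilon$ and a large constant $b$, these bounds exceed $s+\epsilon+2^{-b}$. So the algorithm distinguishes the two kinds of games.

For games with at most $\kappa$ vertices, $K$ is bounded, $|X|=O(M)$, and there are $O(M^2)$ agents. We hardwire the values of $\varphi$ on $2^T\times\{0,\dots,|X|\}^d$, with a precision well beyond any that the algorithm has time to request. This table answers value queries. To answer a demand query, we try all subsets of $T$ and all grade counts, taking the cheapest available elements of each grade. Although our valuations lie in $\overline\V$, these answers are also legal for all sufficiently close valuations from $\V$, so the guarantee of the algorithm applies. After amplifying the success probability and fixing the random bits, we get circuits of size $O(M^C)$, where $C$ depends on $d$ and on the algorithm but not on $\kappa$. This contradicts Proposition~\ref{prop:games}.
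\end{proof}

\subsection{Classes That Admit Approximation Schemes}

We find patterns with a standard Ramsey and compactness argument. In a set of the form $[m]\times Z$, we call $\{t\}\times Z$ a row and $[m]\times\{z\}$ a column.

\begin{lemma}\label{lem:ramsey}
Let $T$ and $Z$ be finite sets. For each $m$, let $v^m\in\V$ be a valuation on $T\cup([m]\times Z)$, and suppose that all singleton values have a common bound. Then there is a function $v^\infty$ on the finite subsets of $T\cup(\{1,2,\dots\}\times Z)$ such that:
\begin{enumerate}
\item for each $m$, its restriction to $T$ and the first $m$ rows is a limit of valuations, each obtained from some $v^{m'}$ by keeping $T$ and $m$ rows in their order;
\item $v^\infty(S)$ does not change when the rows that meet $S$ are renumbered by an increasing map.
\end{enumerate}
Moreover, every linear order on $Z$ yields a pattern $\varphi$ of $\V$, as follows: $\varphi(T',y)$ is the value under $v^\infty$ of $T'$ together with $y_z$ elements of each column $z$, taken from distinct rows, with earlier columns using earlier rows.
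\end{lemma}

\begin{proof}
Fix $m$. Color each $m$-element set of rows of $v^{m'}$ by the function that it induces on $T\cup([m]\times Z)$, rounded down to multiples of $1/m$. The number of colors does not depend on $m'$. So for large $m'$, Ramsey's theorem gives $2m$ rows all of whose $m$-element subsets have the same color. Let $\tilde v^m$ be the valuation induced by $T$ and the first $m$ of these rows. Any subset of these $m$ rows is an initial segment of some $m$-element subset of the $2m$ rows. Hence $\tilde v^m$ satisfies the second property up to an error of $1/m$. We let $v^\infty$ be the limit of a pointwise convergent subsequence of $(\tilde v^m)$.

By the second property, $\varphi$ is well defined. If $A_i$ consists of the elements of the $i$-th column in rows $(i-1)m+1,\dots,im$, then the restriction of $v^\infty$ to $T\cup\bigcup_iA_i$ has the form~\eqref{eq:pattern}. By the first property, it lies in $\overline\V$.
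\end{proof}

\begin{theorem}\label{thm:dichotomy}
For every class $\V$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\V$ is almost superseparable;
\item[(b)] the maximization variant of $\BKS(\V)$ has an FPT approximation scheme;
\item[(c)] every Thiele pattern of $\V$ is linear.
\end{enumerate}
For every class $\V$ that is closed under contraction, the following are equivalent:
\begin{enumerate}
\item[(a$'$)] $\V$ is almost subseparable;
\item[(b$'$)] the minimization variant of $\BKS(\V)$ has an FPT approximation scheme;
\item[(c$'$)] every nonzero Thiele pattern of $\V$ is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:schemes} shows that (a) implies (b) and that (a$'$) implies (b$'$).

A nonlinear Thiele pattern $\psi$ satisfies $\psi(t)\le t\psi(1)$ for all $t$, with strict inequality for some $t$. Hence $\E\,\psi(\Poi(1))<\psi(1)$. Theorem~\ref{thm:reduction} with $Y\equiv1$ now shows that (b) implies (c). A bounded nonzero Thiele pattern is nonlinear and can be scaled to be at most $1$, so in the same way (b$'$) implies (c$'$).

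Suppose that (a) fails for some $K$ and $\eta$. Each term of~\eqref{eq:super} is at most $v(S)$. So for every $m$ there are $v\in\V$, a set $S$, and $m$ elements $x$ with $I(x,S)>\eta(v(S)+v(x))$. Here $v(S)>0$, and we scale $v$ so that $v(S)=1$. Then these elements have $v(x)<1/\eta$, and every set $A$ of them satisfies
\[
v(A)\le v(S)+\sum_{x\in A}v(x\mid S)\le1+\sum_{x\in A}\big(v(x)-\eta\big).
\]
We restrict $v$ to these elements and apply Lemma~\ref{lem:ramsey} with $T=\emptyset$ and one column. The resulting Thiele pattern satisfies $\psi(t)\le1+t(\psi(1)-\eta)$ for all $t$. So (c) fails.

Finally, suppose that (a$'$) fails for some $\eta$. Each term of~\eqref{eq:sub} is at most $\bar v(S)$. So for every $m$ there are $v\in\V$, a set $S$, and $m$ elements with $v(x\mid S)>\eta\bar v(S)$. We contract $S$, divide by $\bar v(S)$, and restrict to these elements. Lemma~\ref{lem:ramsey} gives a Thiele pattern with $\psi(1)\ge\eta$ and $\psi\le1$. So (c$'$) fails.
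\end{proof}

\subsection{The Best Approximation Ratio}

To match Theorem~\ref{thm:lp}, we must turn lotteries into a pattern without losing any of their gap. The difficulty is that a lottery may owe its correlated value to particular combinations of elements, whereas in a pattern all elements of a grade are interchangeable. Representative sets let us break these combinations up.

\begin{lemma}\label{lem:extract}
Let $\V$ have small representative sets. Fix $K$, and consider a sequence of $(K,\delta_\nu)$-lotteries with $\delta_\nu\to0$. Suppose that their valuations $v_\nu$ have singleton values at most $1$, and that their values $c_\nu$ and $s_\nu$ converge to $c$ and $s$. Then for every $\epsilon\in(0,1)$ there are a pattern $\varphi$ of $\V$ and a vector $Y$, uniform on a finite set, such that
\[
\E\,\varphi(Y)\ge c-\epsilon,\qquad \E\,\varphi(\Poi(\E Y))\le s+\epsilon .
\]
If $v_\nu\le1$ for all $\nu$, then $\varphi\le1$.
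\end{lemma}

\begin{proof}
After passing to a subsequence and renaming, all lotteries have the same set $T$. We pad each random set to exactly $K$ elements, using random members of a large pool of new elements of value zero, and we order it. We thus have random $K$-tuples with marginals $\xi_x\le\delta_\nu$ and with the same values $c_\nu$ and $s_\nu$. Let $\eta=\epsilon/(K+3)$ and $L=\lceil16K^2/\eta^2\rceil$. Put $Z=[L]\times[K]$ and $Z_\ell=\{\ell\}\times[K]$.

\medskip\noindent\emph{Step 1: a finite template.}
Let $J\subseteq Z$ be the random set that, independently for each $\ell$, contains one uniformly random element of $Z_\ell$ with probability $K/L$, and none otherwise. For $f\colon2^Z\to\R$, define
\[
c(f)=\frac1L\sum_\ell f(Z_\ell),\qquad s(f)=\E f(J).
\]
Draw $L$ independent tuples from the $\nu$-th lottery. We view them as a map $z$ from $Z$ to the elements, and put $f_z(A)=v_\nu(T\cup z(A))$. Clearly $\E\,c(f_z)=c_\nu$.

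The set $z(J)$ consists of a binomial number of independent draws from the distribution $\xi/K$. A Bernoulli and a Poisson variable of mean $q$ can be coupled with expected distance $2(e^{-q}-1+q)\le q^2$. So using $\Poi(K)$ draws instead changes the expected value by at most $K^2/L$. With $\Poi(K)$ draws the elements appear independently, with probabilities $1-e^{-\xi_x}\le\xi_x$. Therefore $\E\,s(f_z)\le s_\nu+K^2/L$.

Redrawing one tuple changes $c(f_z)$ and $s(f_z)$ by at most $K/L$. By the Efron--Stein inequality, both have variance at most $K^2/L$. By Chebyshev's inequality, for large $\nu$ we have, with probability at least $1/2$,
\begin{equation}\label{eq:template}
c(f_z)\ge c-\eta,\qquad s(f_z)\le s+\eta .
\end{equation}
The functions $f_z$ are bounded independently of $\nu$, so they fall into finitely many cells of diameter at most $\eta$ in the maximum norm. Hence there are a constant $\beta>0$ and a function $f$ satisfying~\eqref{eq:template} such that $\Pr[\|f_z-f\|_\infty\le\eta]\ge\beta$ for infinitely many $\nu$. We keep only these $\nu$.

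\medskip\noindent\emph{Step 2: many copies of the template.}
We use the argument behind Erd\H{o}s's box theorem~\cite{Erd}. Fix $m$, and draw $m$ independent tuples for each $\ell\in[L]$. There are $m^L$ ways to choose one tuple for each $\ell$. For independent variables $a,a'$, independent copies $a_1,\dots,a_m$ of $a$, and $F\ge0$, Jensen's inequality gives $\E\prod_tF(a_t,a')\ge(\E F(a,a'))^m$. Applying this once for each $\ell$, we see that with probability at least $\beta^{m^L}$ all the choices $z$ satisfy $\|f_z-f\|_\infty\le\eta$. Two of the tuples intersect with probability at most $(mL)^2K\delta_\nu$. So for large $\nu$ there are pairwise disjoint tuples for which all choices satisfy the bound.

Restrict $v_\nu$ to $T$ and these tuples, and name the $t$-th tuple for $\ell$ as $\{t\}\times Z_\ell$. This defines a valuation $v^m$. Let $v^\infty$ be given by Lemma~\ref{lem:ramsey}. By its first property, all rows $t_1,\dots,t_L$ and all $A\subseteq Z$ satisfy
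\begin{equation}\label{eq:copies}
\Big|\,v^\infty\big(T\cup\{(t_\ell,(\ell,i)):(\ell,i)\in A\}\big)-f(A)\Big|\le\eta .
\end{equation}

\medskip\noindent\emph{Step 3: breaking up the tuples.}
Take $r$ from Definition~\ref{def:rep} for $2K$ and $\eta$. The conclusion of that definition holds for finite restrictions of $v^\infty$: there are finitely many choices of $B$, so it passes to limits.

Fix $\ell$. We start with the set $D=\{1\}\times Z_\ell$, for which $v^\infty(T\cup D)\ge f(Z_\ell)-\eta$. For $i=1,\dots,K$ we modify $D$ as follows. Consider the first $r+K$ rows. Let $A$ be column $(\ell,i)$ within these rows, and let $B\subseteq A$ be its representative set. At least $K$ of these rows do not meet $B$. We move $D$ into such rows by an increasing map, which preserves $v^\infty(T\cup D)$. Then we replace the element of $D$ in column $(\ell,i)$ by an element of $B$, at a cost of at most $\eta$. The new element shares its row with no other element of $D$, and later modifications preserve this.

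At the end, $D$ has one element in each column of $Z_\ell$, these elements lie in distinct rows, and $v^\infty(T\cup D)\ge f(Z_\ell)-(K+1)\eta$. We order the columns of $Z_\ell$ by these rows.

\medskip\noindent\emph{Step 4: the pattern.}
Concatenate the orders on $Z_1,\dots,Z_L$, and let $\varphi$ be the pattern that Lemma~\ref{lem:ramsey} gives for this order. Let $Y$ be the indicator vector of $Z_\ell$ for a uniformly random $\ell$. By Step 3 and~\eqref{eq:template},
\[
\E\,\varphi(Y)\ge c(f)-(K+1)\eta\ge c-\epsilon .
\]
The vector $\Poi(\E Y)$ arises from $\Poi(K/L)$ uniform draws from each $Z_\ell$. As in Step 1, it can be coupled with the indicator vector $\mathbf 1_J$ at expected $\ell_1$-distance at most $K^2/L$. The increments of $\varphi$ are at most $1$. Since $J$ has at most one element in each $Z_\ell$, inequality~\eqref{eq:copies} gives $\varphi(\mathbf 1_J)\le f(J)+\eta$. Therefore
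\[
\E\,\varphi(\Poi(\E Y))\le s(f)+\eta+K^2/L\le s+\epsilon .
\]
Finally, every value of $\varphi$ is a limit of values of the functions $v_\nu$, which proves the last claim.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\V$ be a class with small representative sets.
\begin{enumerate}
\item The maximization variant of $\BKS(\V)$ has an FPT $\alpha$-approximation algorithm for every $\alpha<\rho(\V)$, and for no $\alpha$ with $\rho(\V)<\alpha\le1$.
\item If $\V$ is closed under contraction, the minimization variant has an FPT $\alpha$-approximation algorithm for every $\alpha>\tau(\V)$, and for no $\alpha$ with $1\le\alpha<\tau(\V)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithms come from Theorem~\ref{thm:lp}.

For the first lower bound, pick $\rho(\V)<\alpha_1<\alpha_2<\alpha$. For some $K$ there are $(K,\delta_\nu)$-lotteries with $\delta_\nu\to0$ and $s_\nu<\alpha_1c_\nu$. We scale them so that $c_\nu=1$. To use Lemma~\ref{lem:extract}, we must bound the singleton values. Choose $\mu>K$ with $\alpha_1\le(1-K/\mu)\alpha_2$, and call $x$ \emph{heavy} if $v_\nu(x)>\mu$. No element of $T$ is heavy. The random set contains a heavy element with probability at most $1/\mu$, so the marginals of the heavy elements sum to at most $K/\mu$.

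Let $\Gamma=\sum_{x\text{ heavy}}\xi_xv_\nu(x)$, and let $c'_\nu$ and $s'_\nu$ be the values of the lottery after the heavy elements are deleted. Subadditivity gives $1\le c'_\nu+\Gamma$. Considering only the cases in which $R(\xi)$ has no heavy element or exactly one, we get $s_\nu\ge(1-K/\mu)(s'_\nu+\Gamma)$. Hence $s'_\nu+\Gamma\le\alpha_2$, and so $c'_\nu-s'_\nu\ge1-\alpha_2$. Along a subsequence, $c'_\nu$ and $s'_\nu$ converge to some $c$ and $s$. These satisfy $0<c\le1$ and
\[
s\le c-(1-\alpha_2)\le\alpha_2c<\alpha c .
\]
We divide the valuations by $\mu$, apply Lemma~\ref{lem:extract} with a small $\epsilon$, and conclude by Theorem~\ref{thm:reduction}.

For the second lower bound, pick $\alpha<\alpha_1<\tau(\V)$. For some $K$ there are $(K,\delta_\nu)$-lotteries with $\delta_\nu\to0$ and $v_\nu(X)-s_\nu>\alpha_1(v_\nu(X)-c_\nu)$. After contracting $T$ and scaling, we have $T=\emptyset$ and $v_\nu(X)=1$. Once $\delta_\nu\le1/2$, the set $R(\xi)$ is empty with probability at least $e^{-2K}$. So the limits along a subsequence satisfy
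\[
1-s\ge\max\{e^{-2K},\ \alpha_1(1-c)\}>\alpha(1-c).
\]
Lemma~\ref{lem:extract} and Theorem~\ref{thm:reduction} complete the proof.
\end{proof}

\section{Applications of the Classification}

\subsection{Gross Substitutes and Other Valuations}\label{sec:gs}

A valuation is \emph{gross substitutes} if and only if, for all sets $S'$ and $B$ and all $x\in S'\setminus B$, the sum $v(S')+v(B)$ is at most $v(S'-x)+v(B+x)$, or at most $v(S'-x+x')+v(B+x-x')$ for some $x'\in B\setminus S'$~\cite{FY}. Examples include weighted matroid rank functions and assignment valuations. For gross substitutes, the greedy algorithm answers demand queries using value queries~\cite{PL}.

\begin{lemma}
A class has small representative sets in each of the following cases:
\begin{enumerate}
\item its members are gross substitutes;
\item each member is a non-decreasing concave function of a sum of non-negative weights;
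\item for some $d$, each member partitions the elements into $d$ grades and depends only on the numbers of selected elements of each grade.
\end{enumerate}
\end{lemma}

\begin{proof}
In the second case, let $B$ consist of the $K$ heaviest elements of $A$. In the third, let $B$ contain $K$ elements of each grade from $A$. (If there are fewer, take all.)

In the first case, let $r=\lceil K/\eta\rceil$. We may assume that $|A|>r$. Let $B$ be a most valuable $r$-element subset of $A$. Consider $|S|<K$ and $x\in A\setminus(S\cup B)$, and apply the exchange property to $S'=S+x$. The second alternative gives $v(S+x')\ge v(S+x)$, by the choice of $B$. The first alternative gives, for every $x'\in B$,
\[
v(x\mid S)\le v(x\mid B)\le v(x\mid B-x')\le v(x'\mid B-x').
\]
Summing over $B$, we get $r\cdot v(x\mid S)\le v(B)\le K+\sum_{x'\in B}v(x'\mid S)$. So some $x'\in B$ has $v(x'\mid S)\ge v(x\mid S)-\eta$.
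\end{proof}

\begin{corollary}\label{cor:gs}
For every class $\V$ of gross substitutes valuations, with a value oracle for each agent, the supremum of the FPT approximation ratios in the maximization variant is $\rho(\V)$. It is the same for cardinality constraints and for general matroid constraints.
\end{corollary}

\subsection{Item Selection}

Fix a non-constant sequence $a_1\ge a_2\ge\dots\ge0$. In the ordered weighted average model considered in~\cite{Sko}, an agent values $S$ at $\sum_ia_iz_i$, where $z_1\ge z_2\ge\dots$ are her utilities for the items of $S$. This is an assignment valuation, so Corollary~\ref{cor:gs} applies. Let $\mathcal U$ be any family of finite multisets of positive numbers. Suppose that each agent has a weight, picks a multiset from $\mathcal U$, assigns some of its members to distinct items as utilities, and assigns zero to the other items. Skowron gave schemes for $k$-approval utilities and noted an extension to geometric utilities. We can now say exactly which utilities allow a scheme.

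\begin{corollary}
The maximization variant of this problem has an FPT approximation scheme if and only if there is a $p$ such that no multiset in $\mathcal U$ has more than $p$ members in any interval $[t,2t]$.
\end{corollary}

\begin{proof}
If such a $p$ exists, no limit valuation has $p+1$ equal positive singleton values, so every Thiele pattern is zero. Otherwise, by the pigeonhole principle, for every $m$ some multiset has $m$ members within a factor of $1+1/m$ of each other. Then $\psi(t)=a_1+\dots+a_t$ is a nonlinear Thiele pattern. In both cases we apply Theorem~\ref{thm:dichotomy}.
\end{proof}

\subsection{Concave Coverage}

Let $\psi\colon\N\to\R$ be non-decreasing and concave, with $\psi(0)=0<\psi(1)$, and let $\V_\psi$ consist of the multiples of the functions $S\mapsto\psi(|S\cap A|)$. Barman, Fawzi and Ferm\'e~\cite{BFF} achieve the ratio $\inf_{t\ge1}\E\,\psi(\Poi(t))/\psi(t)$ in polynomial time. They show that FPT algorithms cannot beat it, assuming Gap-ETH and $\psi(t)=o(t)$. Theorem~\ref{thm:reduction} with $Y\equiv t$ gives this conclusion for every $\psi$, under our hypothesis. We also obtain the threshold for the minimization variant.

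\begin{corollary}
Let $\psi$ increase strictly to $1$, and let $\chi=1-\psi$. The infimum of the FPT approximation ratios in the minimization variant of $\BKS(\V_\psi)$ is $\sup_{t\in\N}\E\,\chi(\Poi(t))/\chi(t)$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:reduction} with $Y\equiv t$. By Theorem~\ref{thm:lp}, it remains to bound $\tau(\V_\psi)$. Fix $K$, and consider $(K,\delta)$-lotteries with $\delta\to0$. Up to scaling, the loss of a set $S$ is $\chi(|S\cap A|)-\chi(|A|)$. If $|A|\le\delta^{-1/2}$, the random set misses $A$ with probability at least $1-\sqrt\delta$, so the ratio of the two expected losses is at most $1+o(1)$.

Otherwise $\chi(|A|)\to0$, which is negligible compared with $\chi(K)>0$. Let $t=|T\cap A|+\sum_{x\in A}\xi_x$, and interpolate $\chi$ linearly. A sum of independent Bernoulli variables is dominated in convex order by the Poisson variable of the same mean~\cite[Lemma~2.2]{BFF}. Together with Jensen's inequality for the correlated loss, this bounds the ratio by $(1+o(1))\,\E\,\chi(\Poi(t))/\chi(t)$. The numerator is convex in $t$, and the denominator is linear between consecutive integers. So on each such interval the ratio is largest at an integer.
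\end{proof}

For example, for $\psi(t)=t/(t+1)$ the ratio at $t\ge1$ is $(t+1)(1-e^{-t})/t$, and the threshold is $\frac32(1-e^{-2})\approx1.297$. For $\psi(t)=1-q^t$ with $0<q<1$ the ratio is $(e^{q-1}/q)^t$, so no constant ratio is achievable in FPT time.

\section{Conclusions}

We have shown that, for sums of valuations from a fixed class, separability with a small slack is the exact condition for an FPT approximation scheme. For classes with small representative sets, we have shown that the best FPT ratio is a correlation gap on distributions with vanishing marginals.

Two questions remain open. Without small representative sets, Theorems~\ref{thm:lp} and~\ref{thm:reduction} still bound the best ratio from both sides, but we do not know its exact value. It would also be valuable to have a classification that allows conditions relating different agents, and so covers separability and bounded VC dimension together.

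\end{document}
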